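# Exact consistency conditions for the sample average approximation of chance constrained problems on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the *Sample Average Approximation* (SAA) of a chance constrained problem, solved at the true significance level $\alpha$, is consistent. The decision set is compact, the objective is continuous, the constraint function is Carathéodory and the sample is iid. Pagnoncelli, Ahmed and Shapiro proved consistency when some optimal solution is a limit of strictly feasible points. We show that the SAA converges with exponentially small error probabilities if and only if either their condition holds, or there is a random choice of optimal solution that violates almost every fixed scenario with probability at most $\alpha$. If the problem data are convex, or the violation sets form a Vapnik–Chervonenkis class, the same alternative is necessary and sufficient for convergence in probability and with probability one. For these two classes we also describe the SAA optimal value when the alternative fails, and find the critical increase of the significance level that restores convergence. For convex data and an optimal set of affine dimension $d$, the strict feasibility condition alone is necessary and sufficient when $\alpha<1/(d+1)$. A portfolio problem shows that this bound is sharp.

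**Key words:** Chance Constraints, Sample Average Approximation, Consistency, Helly's Theorem, Law of the Iterated Logarithm

## 1 Introduction

This paper concerns the chance constrained problem

$$\operatorname*{Min}_{x\in X} f(x)\quad\text{s.t.}\quad p(x):=\mathsf{Prob}\{G(x,\xi)>0\}\le\alpha, \tag{1.1}$$

and its *Sample Average Approximation* (SAA)

$$\operatorname*{Min}_{x\in X} f(x)\quad\text{s.t.}\quad \hat p_N(x):=\frac1N\sum_{j=1}^N \mathbb 1_{(0,\infty)}\big(G(x,\xi^j)\big)\le\gamma_N. \tag{1.2}$$

Here $\alpha\in(0,1)$, and $\xi^1,\xi^2,\dots$ are iid copies of a random vector $\xi$ with distribution $P$ on $\Xi$. Throughout, $X\subset\mathbb R^n$ is compact, $f$ is continuous and (1.1) is feasible. The function $G:\mathbb R^n\times\Xi\to\mathbb R$ is Carathéodory, that is, measurable in $\xi$ and continuous in $x$ for a.e. $\xi$. Joint constraints are covered by taking their maximum. We write $\vartheta^*,S$ and $\hat\vartheta_N,\hat S_N$ for the optimal values and optimal sets of (1.1) and (1.2).

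Chance constraints go back to Charnes, Cooper and Symonds [6]. The basic consistency theorem for the natural choice $\gamma_N=\alpha$ is due to Pagnoncelli, Ahmed and Shapiro [13, Proposition 2]. It states that optimal values and solutions converge with probability one (w.p.1) under the following condition.

**(A)** Some point of $S$ is a limit of points $x_k\in X$ with $p(x_k)<\alpha$.

The same condition underlies later work, such as the consistency theorem for smoothed approximations of Peña-Ordieres, Luedtke and Wächter [14]. Luedtke and Ahmed [11] obtained exponential bounds by keeping the sample level away from $\alpha$. Campi and Garatti [5] and, recently, Calafiore [3] bound the violation probability of solutions computed after discarding scenarios. These results do not say which problems are consistent at level $\alpha$. It is observed in [13] that (A) cannot simply be dropped, but to our knowledge no converse has been available.

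In this paper we prove such a converse. Besides (A), it involves the following condition.

**(B)** There is a probability measure $\mu$ on $S$ such that $\mu\{x:G(x,\xi)>0\}\le\alpha$ for a.e. $\xi$.

For $\gamma_N=\alpha$ our results are as follows.

- Under the standing assumptions alone, the SAA is exponentially consistent if and only if (A) or (B) holds. We also characterize consistency in probability (Theorem 1).
- Suppose that $X$, $f$ and $G(\cdot,\xi)$ are convex, or that the violation sets form a Vapnik–Chervonenkis (VC) class. Then "(A) or (B)" is also equivalent to consistency in probability and to consistency w.p.1. We identify the lower limit, the upper limit and the limit law of $\hat\vartheta_N$ (Theorem 2). Example 1 shows that the equivalence fails for general Carathéodory functions.
- In the convex case, if $S$ has affine dimension $d$ and $\alpha<1/(d+1)$, then (A) itself is necessary and sufficient (Theorem 4). This fails at $\alpha=1/(d+1)$ for every $d\ge1$ (Example 2).

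For the convex and VC classes, Theorem 3 also determines the critical amount by which $\gamma_N$ must exceed $\alpha$ when both conditions fail.

The closest precedent is the work of Feldman and Tucker [8] on non-unique quantiles. This is the case $f(x)=x$, $G(x,\xi)=\xi-x$. They studied the oscillation and the limit law of the sample quantile and constructed consistent modifications of it. A vanishing relaxation of estimated inequalities is also used in econometrics, where Chernozhukov, Hong and Tamer [7] give a sufficient condition for omitting it. Limit laws given by the minimum of a Gaussian process appear in Shapiro [16]. Finally, a measure as in (B) is a fractional transversal of the scenario constraints, and our use of duality for it is related to that of Alon and Kleitman [1].

Section 2 develops the tools, of which the main one is a change of measure. Section 3 contains the consistency theorems. Section 4 treats small significance levels in convex problems and applies the result to portfolio selection. Section 5 concludes and lists the remaining questions.

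Our notation is as follows. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$, and set

$$\psi_x(\xi):=\mathbb 1_{(0,\infty)}(G(x,\xi)),\qquad X_t:=\{x\in X:f(x)\le t\}.$$

The error of the SAA is

$$e_N:=|\hat\vartheta_N-\vartheta^*|+\sup_{x\in\hat S_N}\operatorname{dist}(x,S),$$

with $\hat\vartheta_N=e_N=+\infty$ if (1.2) is infeasible. The SAA is *consistent* in probability, or w.p.1, if $e_N\to0$ in that sense. It is *exponentially consistent* if for each $\varepsilon>0$ there are $c,C>0$ with $\mathsf{Prob}\{e_N>\varepsilon\}\le Ce^{-cN}$ for all $N$. By the Borel–Cantelli lemma, this implies consistency w.p.1.

## 2 Theoretical background

After deleting a null set, we may assume that $G(\cdot,\xi)$ is continuous for every $\xi\in\Xi$. We use [13, Proposition 1], which is based on [2]: the functions $p$ and $\hat p_N$ are lower semicontinuous, and $\hat p_N$ epiconverges to $p$ w.p.1. In particular, $S$ is nonempty and compact.

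For a nonempty compact set $K\subset X$ define

$$m(K):=\min_{x\in K}p(x),\qquad K^*:=\operatorname*{arg\,min}_{x\in K}p(x),$$

$$Z_N(K):=\min_{x\in K}\sum_{j=1}^N\psi_x(\xi^j),\qquad b_N(K):=Nm(K)-\mathbb E Z_N(K),$$

with $Z_0=b_0=0$. We omit the argument $K$ when it is clear. The event that some $x\in K$ violates exactly a prescribed set of sampled scenarios is a countable union of events $\{\min_K H\le0\}$ with $H$ Carathéodory. This gives the measurability needed below. For $t\ge\vartheta^*$,

$$\hat\vartheta_N>t\iff Z_N(X_t)>\gamma_NN. \tag{2.1}$$

Epiconvergence and compactness give $\liminf Z_N/N\ge m$ w.p.1. The law of large numbers at a point of $K^*$ gives $\limsup Z_N/N\le m$ w.p.1. Moreover, $Z_N$ is *superadditive*: if the sample is split in two parts, its value on the whole sample is at least the sum of its values on the parts. Hence

$$Z_N/N\to m\ \text{ w.p.1},\qquad 0\le b_N=o(N),\qquad b_{k+l}\le b_k+b_l. \tag{2.2}$$

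Changing one scenario changes $Z_N$ by at most one, so McDiarmid's inequality [12] gives

$$\mathsf{Prob}\{\pm(Z_N-\mathbb EZ_N)\ge u\}\le e^{-2u^2/N},\qquad u>0. \tag{2.3}$$

These facts hold for every distribution on $\Xi$. We also use the law of the iterated logarithm (LIL) [10]. For centered partial sums of bounded iid variables with standard deviation $s$, the upper and lower limits after division by $\sqrt{2N\log\log N}$ are $s$ and $-s$ w.p.1.

**Proposition 1** *Let $\gamma_N\to\alpha$. Then $\liminf\hat\vartheta_N\ge\vartheta^*$ w.p.1. The SAA is consistent in probability (respectively w.p.1, exponentially) if and only if, for every $t>\vartheta^*$, the events $\{\hat\vartheta_N>t\}$ have probabilities tending to zero (respectively occur finitely often w.p.1, have exponentially small probabilities).*

**Proof.** Necessity is clear. Given $\varepsilon>0$, choose $\rho\in(0,\varepsilon/2)$ such that $|f(x)-\vartheta^*|\le\varepsilon/2$ whenever $x\in X$ and $\operatorname{dist}(x,S)\le\rho$. The feasible points of (1.1) at distance at least $\rho$ from $S$ form a compact set on which $f>\vartheta^*$. So for some $t>\vartheta^*$, the set $K:=\{x\in X_t:\operatorname{dist}(x,S)\ge\rho\}$ is empty or has $m(K)>\alpha$.

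By (2.2) and (2.3), the probability that $K$ contains a feasible point of (1.2) is exponentially small. Outside this event, $\hat\vartheta_N\le t$ implies $e_N\le\varepsilon$. All assertions follow, the almost sure ones by the Borel–Cantelli lemma. ∎

For a probability measure $\mu$ on $X$ put $\pi_\mu(\xi):=\int\psi_x(\xi)\,\mu(dx)$, and define

$$\sigma(K):=\inf\big\{\|\pi_\mu-m(K)\|:\ \mu\text{ is a probability measure on }K^*\big\}. \tag{2.4}$$

Since $\mathbb E\pi_\mu=m(K)$ for these measures, $\sigma(K)$ is the least standard deviation of $\pi_\mu(\xi)$. For every probability measure $\mu$ on $K$, a minimum is at most an average, so

$$Z_N(K)\le\sum_{j=1}^N\pi_\mu(\xi^j). \tag{2.5}$$

**Proposition 2** *Let $K\subset X$ be nonempty and compact.*

*(i) If $x_k\in K$, $x_k\to x$ and $p(x_k)\to m$, then $x\in K^*$ and $\|\psi_{x_k}-\psi_x\|\to0$.*

*(ii) The infimum (2.4) is attained. If $\sigma>0$, there is a bounded function $h$ with $\mathbb Eh=0$, $\|h\|=1$ and $\langle h,\psi_x\rangle\ge\sigma$ for all $x\in K^*$. For each $s<\sigma$ and all sufficiently small $\eta>0$,*

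$$p(x)+\eta\langle h,\psi_x\rangle\ge m+\eta s\quad\text{for all }x\in K. \tag{2.6}$$

*(iii) Condition (A) holds if and only if $m(X_t)<\alpha$ for all $t>\vartheta^*$. If (A) fails, then $m(X_t)=\alpha$ for all $t\ge\vartheta^*$ close to $\vartheta^*$, and $\sigma(X_t)\to\sigma^*:=\sigma(S)$ as $t\downarrow\vartheta^*$. In that case (B) holds if and only if $\sigma^*=0$.*

**Proof.** (i) Lower semicontinuity of $p$ gives $x\in K^*$. Continuity of $G(\cdot,\xi)$ gives $(\psi_x-\psi_{x_k})_+\to0$ pointwise. Therefore

$$\|\psi_{x_k}-\psi_x\|^2=2\,\mathbb E(\psi_x-\psi_{x_k})_++p(x_k)-p(x)\to0.$$

(ii) By (i), the map $x\mapsto\psi_x$ is continuous from the compact set $K^*$ to $L^2(P)$. Thus $\mu\mapsto\pi_\mu$ is continuous for the weak topologies, and the functions $\pi_\mu-m$ form a weakly compact convex set. Let $g$ be its element of least norm. Then $|g|\le1$, $\mathbb Eg=0$, and the projection inequality gives $\langle g,\psi_x-m\rangle\ge\|g\|^2=\sigma^2$ on $K^*$. Take $h:=g/\sigma$.

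Suppose that (2.6) fails at points $x_k$ for a sequence $\eta_k\downarrow0$. Then $p(x_k)\to m$ and $\langle h,\psi_{x_k}\rangle<s$. By (i), a cluster point $x$ lies in $K^*$ and satisfies $\langle h,\psi_x\rangle\le s<\sigma$, a contradiction.

(iii) Condition (A) implies the stated inequalities by continuity of $f$. Conversely, if $x_k\in X_{\vartheta^*+1/k}$ and $p(x_k)<\alpha$, every cluster point of $x_k$ lies in $S$.

If (A) fails, there is therefore $t_0>\vartheta^*$ with $m(X_t)=\alpha$ on $[\vartheta^*,t_0]$. On this interval the compact sets $X_t^*=\{x\in X_t:p(x)=\alpha\}$ decrease to $S$ as $t\downarrow\vartheta^*$. Hence $\sigma(X_t)\le\sigma^*$. Take $t_k\downarrow\vartheta^*$ and measures $\mu_k$ attaining $\sigma(X_{t_k})$. Along a subsequence they converge weakly to a measure $\mu$ on $S$, and $\pi_{\mu_k}\to\pi_\mu$ weakly in $L^2(P)$. Weak lower semicontinuity of the norm gives $\sigma(X_{t_k})\to\sigma^*$.

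Finally, $\mathbb E\pi_\mu=\alpha$ for every $\mu$ on $S$. So $\pi_\mu\le\alpha$ a.e. if and only if $\pi_\mu=\alpha$ a.e. ∎

The function $h$ gives a perturbation of $P$ that raises the violation probabilities of all points of $K^*$ at once. We combine it with the classical change of measure argument for lower bounds on deviations. Superadditivity replaces any uniform control of $\hat p_N$ under the perturbed distribution.

**Proposition 3** *Suppose that $0<s<\sigma(K)$ and $\kappa>1$. There are positive constants $\eta,\theta_0,c,C$, with $\theta_0\le\eta$, such that for all $N\ge1$ and $\theta\in(0,\theta_0]$,*

$$\mathsf{Prob}\Big\{Z_N\ge Nm+s\theta N-\mathbb E\,b_{N-J}-C\sqrt N\Big\}\ge c\,e^{-\kappa\theta^2N/2}, \tag{2.7}$$

*where $J$ is binomial with parameters $N$ and $\theta/\eta$.*

**Proof.** Fix $s'\in(s,\sigma)$. Choose $\eta$ so small that $|\eta h|\le1/2$ and (2.6) holds with $s'$. Under the probability measure $dQ:=(1+\eta h)\,dP$, every point of $K$ has violation probability at least $m+\eta s'$. By (2.2) applied to $Q$, there is $C_0\ge0$ such that

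$$\mathbb E_QZ_k\ge k(m+\eta s)-C_0\quad\text{for all }k\ge0.$$

The measure $dP_\theta:=(1+\theta h)\,dP$ equals $(1-\theta/\eta)P+(\theta/\eta)Q$. A sample of size $N$ from it consists of $J$ scenarios drawn from $Q$ and $N-J$ drawn from $P$. Superadditivity gives

$$\mathbb E_{P_\theta}Z_N\ge\mathbb E\big[(N-J)m-b_{N-J}+J(m+\eta s)\big]-C_0=Nm+s\theta N-\mathbb E\,b_{N-J}-C_0.$$

Let $E$ be the event in (2.7) with $C:=C_0+1$. By (2.3), $P_\theta^N(E)\ge1/2$.

Fix $q\in(1,\kappa)$. We have $\mathbb E(1+\theta h)^q=1+q(q-1)\theta^2/2+O(\theta^3)$, which is at most $\exp\{\kappa(q-1)\theta^2/2\}$ for small $\theta$. Hölder's inequality then yields

$$\tfrac12\le P_\theta^N(E)\le\exp\Big\{\frac{\kappa(q-1)\theta^2N}{2q}\Big\}\,P^N(E)^{(q-1)/q}.$$

This is (2.7) with $c:=2^{-q/(q-1)}$. ∎

## 3 Consistency of the SAA problem

### 3.1 The general case

Our first theorem uses only the standing assumptions, which are those of [13, Proposition 2] with (A) replaced by feasibility.

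**Theorem 1** *Let $\gamma_N=\alpha$.*

*(i) The SAA is exponentially consistent if and only if (A) or (B) holds.*

*(ii) The SAA is consistent in probability if and only if (B) holds or*

$$\frac{\alpha N-\mathbb EZ_N(X_t)}{\sqrt N}\to+\infty\quad\text{for every }t>\vartheta^*. \tag{3.1}$$

**Proof.** We apply Proposition 1 and (2.1). Under (B), inequality (2.5) gives $Z_N(X_{\vartheta^*})\le\alpha N$ for all $N$ w.p.1. Under (A), for $t>\vartheta^*$ we have $\mathbb EZ_N(X_t)\le Nm(X_t)$ with $m(X_t)<\alpha$. By (2.3), $\mathsf{Prob}\{\hat\vartheta_N>t\}$ is then exponentially small. Under (3.1), the same inequality shows that this probability tends to zero. This proves sufficiency in both parts.

For necessity put $\bar b_k:=\max_{i\le k}b_i$, so that $\bar b_k=o(k)$ by (2.2).

(i) Suppose that (A) and (B) fail. By Proposition 2(iii), there is $t>\vartheta^*$ such that $K=X_t$ has $m=\alpha$ and $\sigma>0$. Apply Proposition 3 with $s=\sigma/2$, $\kappa=2$ and a fixed $\theta\in(0,\theta_0]$. Since $\mathbb E\,b_{N-J}\le\bar b_N=o(N)$, for all large $N$ we get

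$$\mathsf{Prob}\{\hat\vartheta_N>t\}=\mathsf{Prob}\{Z_N>\alpha N\}\ge ce^{-\theta^2N}.$$

As $\theta$ can be arbitrarily small, exponential consistency fails.

(ii) Suppose that (B) fails and that (3.1) fails at some $t>\vartheta^*$. Then $m(X_t)=\alpha$, so (A) fails. The ratio in (3.1) does not increase when $t$ decreases. By Proposition 2(iii), we may therefore take $t$ so close to $\vartheta^*$ that $K=X_t$ has $\sigma>0$. There are a constant $C'\ge0$ and infinitely many $k$ with $b_k\le C'\sqrt k$.

Take the constants of Proposition 3 for $s=\sigma/2$ and $\kappa=2$. For such $k$ put

$$\lambda:=\frac{C+C'+1}{s},\qquad N:=k+\Big\lceil\frac{2\lambda\sqrt k}{\eta}\Big\rceil,\qquad\theta:=\frac{\lambda}{\sqrt N}.$$

Then $\operatorname{Var}J\le\mathbb EJ=\lambda\sqrt N/\eta$ and $(N-k)/\mathbb EJ\to2$. Chebyshev's inequality gives $\mathsf{Prob}\{J>N-k\}=O(N^{-1/2})$. By subadditivity of $b$,

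$$\mathbb E\,b_{N-J}\le b_k+\bar b_{N-k}+\bar b_N\,\mathsf{Prob}\{J>N-k\}\le C'\sqrt N+o(\sqrt N).$$

The threshold in (2.7) is thus at least $\alpha N+\sqrt N-o(\sqrt N)$. Hence $\mathsf{Prob}\{\hat\vartheta_N>t\}\ge ce^{-\lambda^2}$ for infinitely many $N$. ∎

If $S=\{\bar x\}$, then (B) forces $p(\bar x)=0$, which implies (A). So for problems with a unique optimal solution, (A) is exactly the condition for exponential consistency.

When (A) fails, (3.1) says that minimization biases $\hat p_N$ downwards by more than the order $N^{-1/2}$ of the sampling noise. This can happen.

**Example 1** Let $X=[0,1]$, $f(x)=x$, $\alpha=\gamma_N=1/2$, and let $\xi$ be uniform on $(0,1)$. For each integer $\ell\ge1$, put $\varepsilon_\ell:=\ell^{-1/4}/8$ and divide $[1/2,1)$ into $2\ell$ equal intervals. List all pairs $(\ell,H)$, where $H$ is a union of $\ell$ of these intervals, as $(\ell_k,H_k)$ with $\ell_k$ nondecreasing. Define

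$$G(0,\cdot):=\mathbb 1_{(0,1/2)},\qquad G(1/k,\cdot):=\mathbb 1_{(\varepsilon_{\ell_k},1/2)}+k^{-1}\mathbb 1_{H_k}.$$

Interpolate linearly in $x$, and extend by constants outside $[0,1]$. This is a Carathéodory function with $p(0)=1/2$ and $p(x)\ge5/8$ for $x>0$. Thus $0$ is the only feasible point, and both (A) and (B) fail.

A sample of size $N$ misses some $H_k$ with $\ell_k=N$, and then $k\ge N$. The point $1/k$ is feasible for (1.2) unless more than half of the sample lies in $(\varepsilon_N,1/2)$. By Hoeffding's inequality, the latter event has probability at most $e^{-\sqrt N/32}$. Hence $\hat\vartheta_N\le1/N$ for all large $N$ w.p.1, and the SAA is consistent w.p.1.

### 3.2 Convex problems and VC classes

We now exclude the behavior of Example 1. We say that condition **(R)** holds if at least one of the following is true.

**(R1)** The sets $\{\xi:G(x,\xi)>0\}$, $x\in X$, form a VC class.

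**(R2)** The set $X$, the function $f$ and the functions $G(\cdot,\xi)$ are convex.

Condition (R1) holds, for instance, if $X$ or $\Xi$ is finite, or if $G$ is semialgebraic. Under (R2) the violation sets can have infinite VC dimension. Nevertheless, the violation patterns of nearly minimal size behave like a VC class.

Fix $t\ge\vartheta^*$, $K=X_t$ and scenarios $\xi^1,\dots,\xi^M$. Put $v(x):=\{j\le M:G(x,\xi^j)>0\}$, and identify this set with its indicator vector. Let $V$ be the family of inclusion-minimal members of $\{v(x):x\in K\}$, and let

$$z:=\min_{v\in V}|v|,\qquad T:=\{v\in V:|v|\le z+M^{3/4}\}.$$

Call a family *$u$-separated* if $|v\triangle v'|>uM$ for any two distinct members $v,v'$.

The next proof combines known tools: the bound on support constraints [4], the sampling lemma [9], and Dudley's random sampling proof of packing bounds (see [17, Section 2.6]). We use Helly's theorem in the following form. A family of convex sets in a $d$-dimensional affine space, either finite or consisting of compact sets, has a common point if every $d+1$ or fewer members do.

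**Proposition 4** *Under (R) there is a constant $D\ge3$, independent of $M$ and of the scenarios, such that $|V|\le(M+1)^D$ and, for $u\in(0,1]$, every $u$-separated subfamily of $T$ has at most $(D/u)^D$ members.*

**Proof.** Under (R1) these are Sauer's lemma and the polynomial packing bound for VC classes [17, Section 2.6.1].

Assume (R2). For $I\subset\{1,\dots,M\}$ let $K_I:=\{x\in K:G(x,\xi^j)\le0,\ j\in I\}$. If $K_I\neq\emptyset$, let $y(I)$ be its lexicographically smallest point. The points of $K$ that are lexicographically smaller than $y(I)$ form a convex set disjoint from $K_I$. Helly's theorem, applied to this set and the sets $K_{\{j\}}$, $j\in I$, gives a subset $I'\subset I$ with $|I'|\le n$ and $y(I')=y(I)$. We call $I'$ a basis of $I$. Every set between $I'$ and $I$ has the same point $y$.

If $v\in V$ and $I$ is its complement, then $v(y(I))\subset v$, and equality holds by minimality. Thus $v$ is determined by a basis, and $|V|\le(M+1)^n$.

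Let $T'\subset T$ be $u$-separated. If $u\le4M^{-1/4}$, then $|T'|\le(2M)^n\le(5/u)^{4n}$.

Suppose now that $u>4M^{-1/4}$, so that $|v|\le z+uM/4$ on $T$. Let $k:=\lceil16n/u\rceil$, and draw $j_1,\dots,j_{k+1}$ independently and uniformly from $\{1,\dots,M\}$. Put $R:=\{j_1,\dots,j_k\}$. For $v\in T'$ define

$$\tilde v:=v\big(y(R\setminus v)\big).$$

This is well defined because a point with pattern $v$ lies in $K_{R\setminus v}$.

Call a position $i\le k+1$ *critical* if $j_i\notin v$ and the point $y(\{j_l:l\ne i\}\setminus v)$ violates scenario $j_i$. Choose one position for each element of a basis of $\{j_1,\dots,j_{k+1}\}\setminus v$. Deleting any other position leaves the point $y$ unchanged, so at most $n$ positions are critical. By symmetry,

$$\frac{\mathbb E|\tilde v\setminus v|}{M}=\mathsf{Prob}\{\text{position }k+1\text{ is critical}\}\le\frac n{k+1}\le\frac u{16}.$$

By Markov's inequality and averaging over $T'$, some realization of $R$ gives $|\tilde v\setminus v|\le uM/8$ for at least half of the members of $T'$. Since $|\tilde v|\ge z$, these members satisfy

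$$|v\triangle\tilde v|=2|\tilde v\setminus v|+|v|-|\tilde v|\le uM/2.$$

By separation, they have distinct images $\tilde v$. Each image is determined by a subset of $R$ of size at most $n$. Hence $|T'|\le2(k+1)^n\le2(18n/u)^n$, and $D=18n$ works in both cases. ∎

Let $\mathcal I$ be the centered Gaussian process on $L^2(P)$ with covariance $\langle\cdot,\cdot\rangle$. Put

$$Y(x):=\mathcal I\big(\psi_x-p(x)\big),\qquad W_t:=\inf_{x\in X_t^*}Y(x).$$

The infimum is taken over a countable dense subset of $X_t^*$. By Proposition 2(i), the choice of this subset does not affect $W_t$, up to null sets. Under (R1), the following limit law is of the standard type in [16]. We give a proof that also covers (R2).

**Proposition 5** *Suppose that (R) holds, $t\ge\vartheta^*$ and $K=X_t$. Then $b_N\le C_1\sqrt N$ for a constant $C_1$ and all $N$. Moreover, $W_t$ is finite w.p.1, and $U_N:=(Z_N-Nm)/\sqrt N$ converges in distribution to $W_t$.*

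**Proof.** *Step 1: comparison of two sample sizes.* Fix an integer $L\ge2$ and draw an iid sample of size $M=LN$. Split its indices into $N$ groups of size $L$, and select one index uniformly from each group, independently. The selected scenarios form an iid sample of size $N$.

Put $\zeta_j:=1-L$ if $j$ is selected and $\zeta_j:=1$ otherwise. Let $\mathbb E_\zeta$ denote expectation given the full sample. Hoeffding's lemma, applied to each group, gives

$$\mathbb E_\zeta\, e^{\zeta^Ta}\le\exp\Big\{\frac{L^2}{2}\sum_ja_j^2\Big\},\qquad a\in\mathbb R^M. \tag{3.2}$$

The least number of violations in the selected sample, multiplied by $L$, equals $\min_{v\in V}(|v|-\zeta^Tv)$. Each expression $|v|-\zeta^Tv$ lies in $[0,M]$.

Fix $v_0\in T$ with $|v_0|=z$. A member $v$ of $V\setminus T$ can give a smaller value than $v_0$ only if $\zeta^T(v-v_0)>M^{3/4}$. By (3.2), this has conditional probability at most $e^{-\sqrt M/(2L^2)}$. Writing $\Gamma:=\mathbb E_\zeta\max_{v\in T}\zeta^Tv$, we obtain

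$$\mathbb E_\zeta\min_{v\in V}(|v|-\zeta^Tv)\ge z-\Gamma-M(M+1)^De^{-\sqrt M/(2L^2)}.$$

The last term is bounded by a constant $C_L$ independent of $N$. Since $z=Z_M$, taking expectations gives

$$Lb_N\le b_{LN}+\mathbb E\Gamma+C_L. \tag{3.3}$$

*Step 2: the bound on $b_N$.* We use Dudley's entropy bound [17, Corollary 2.2.8]. For a process with sub-Gaussian increments, it bounds the expected largest increment over distances at most $\delta$ by a universal constant times $\int_0^\delta\sqrt{\log\mathcal D(r)}\,dr$, where $\mathcal D(r)$ is the packing number. By (3.2) and Proposition 4,

$$\mathbb E_\zeta\max_{v,v'\in T,\ |v\triangle v'|\le uM}\zeta^T(v-v')\le L\sqrt M\,\omega(u), \tag{3.4}$$

where $\omega(u)$ is a universal multiple of $\int_0^{\sqrt u}\sqrt{D\log(D/r^2)}\,dr$. Note that $\omega(u)\to0$ as $u\downarrow0$.

Taking $u=1$ and $v'=v_0$ gives $\Gamma\le L\sqrt M\omega(1)$. With $L=2$, inequality (3.3) becomes

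$$\frac{b_N}{N}\le\frac{b_{2N}}{2N}+\frac{C}{\sqrt N}$$

for a constant $C$. Iterating and using $b_k/k\to0$, we get $b_N\le C_1\sqrt N$.

*Step 3: finite subsets.* For a nonempty finite set $F\subset K^*$, let $U_N^F:=(Z_N(F)-Nm)/\sqrt N$, so that $U_N^F\ge U_N$. By the central limit theorem, $U_N^F$ converges in distribution to $\min_FY$. The means also converge, because the second moments are bounded.

Put $w:=\sup_F\mathbb E\max_FY$. Since $\mathbb EU_N=-b_N/\sqrt N$ and $Y$ is symmetric,

$$w\le\liminf b_N/\sqrt N\le C_1.$$

By monotone convergence, $\mathbb EW_t=-w$. In particular, $W_t$ is finite w.p.1.

*Step 4: the reverse inequality.* Fix $u\in(0,1]$. By continuity of $G(\cdot,\xi)$, each $x\in K^*$ is the center of a closed ball $B_x$ such that the set

$$E_x:=\{\xi:G(x,\xi)>0,\ \min_{y\in B_x}G(y,\xi)\le0\}$$

has probability less than $u/4$. Cover $K^*$ by the interiors of finitely many balls $B_x$, $x\in F$. The part $K'$ of $K$ outside these interiors is compact, and it is empty or has $m(K')>m$.

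With probability tending to one, every point of $K'$ violates more than $z+M^{3/4}$ scenarios, and each $E_x$, $x\in F$, contains at most $uM/3$ scenarios. On this event, every $v\in T$ is the pattern of a point in some $B_x$, $x\in F$. For large $M$ it follows that

$$|v\triangle v(x)|=2|v(x)\setminus v|+|v|-|v(x)|\le\tfrac23uM+M^{3/4}\le uM.$$

Take a maximal $u$-separated subfamily of $T$. Approximate each member of $T$ by a member of this subfamily, and the latter by some $v(x)$ with $x\in F$. The first error is bounded by (3.4). The second is a maximum of at most $(D/u)^D$ variables controlled by (3.2). Thus, on the event above,

$$\Gamma\le L\sqrt M\Big(\omega(u)+\sqrt{2uD\log(D/u)}\Big)+\mathbb E_\zeta\max_{x\in F}\zeta^Tv(x).$$

The last term is always nonnegative, and off the event we still have $\Gamma\le L\sqrt M\omega(1)$.

Unconditionally, $(\zeta^Tv(x))_{x\in F}$ is a sum of $N$ bounded, centered iid vectors. Their covariance is $L(L-1)$ times that of $(Y(x))_{x\in F}$. Applying the central limit theorem and then letting $u\downarrow0$, we obtain $\limsup\mathbb E\Gamma/\sqrt N\le Lw$. By (3.3),

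$$\limsup b_N/\sqrt N\le w+C_1/\sqrt L.$$

Since $L$ is arbitrary, $b_N/\sqrt N\to w$.

It follows that $\mathbb E|U_N^F-U_N|\to w-\mathbb E\max_FY$. As $F$ increases to a countable dense subset of $K^*$, this limit tends to zero and $\min_FY\to W_t$. Hence $U_N$ converges in distribution to $W_t$. ∎

**Proposition 6** *Suppose that (R) holds, $t\ge\vartheta^*$, and $K=X_t$ has $\sigma>0$. Then $W_t$ has no atoms and is unbounded above, and*

$$\limsup_{N\to\infty}\frac{Z_N-Nm}{\sqrt{2N\log\log N}}=\sigma\quad\text{w.p.1}. \tag{3.5}$$

**Proof.** Let $\nu:=\mathcal I(h)$, a standard normal variable. On $K^*$ we can write $Y(x)=Y'(x)+\langle h,\psi_x\rangle\nu$, where the process $Y'$ is independent of $\nu$ and $\sigma\le\langle h,\psi_x\rangle\le1$. Given $Y'$, the variable $W_t$ is a finite function of $\nu$ that increases with slope at least $\sigma$. This proves the first assertion.

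The upper bound in (3.5) follows from (2.5) and the LIL, applied to a measure attaining (2.4).

For the lower bound fix $s\in(0,\sigma)$ and $\rho\in(0,1)$. Put $N_k:=k^k$ and $M_k:=N_k-N_{k-1}$. Let $Z_k'$ be the least number of violations, over $K$, among the scenarios with indices $N_{k-1}+1,\dots,N_k$. Apply Proposition 3 with $\kappa=1/\rho$ and $\theta=\rho\sqrt{2\log\log M_k/M_k}$, and bound $\mathbb E\,b_{M_k-J}$ by Proposition 5. For large $k$, the independent events

$$Z_k'\ge M_km+s\rho\sqrt{2M_k\log\log M_k}-(C+C_1)\sqrt{M_k}$$

have probabilities at least $c(k\log k)^{-\rho}$. Infinitely many of them therefore occur w.p.1.

Since $N_k\ge kN_{k-1}$, Proposition 5 and (2.3) give, for large $k$,

$$\mathsf{Prob}\{Z_{N_{k-1}}<N_{k-1}m-\sqrt{N_k}\}\le e^{-2(\sqrt k-C_1)^2},$$

which is summable. Now $Z_{N_k}\ge Z_{N_{k-1}}+Z_k'$ and $M_k/N_k\to1$. So the upper limit in (3.5) is at least $s\rho$ w.p.1. Let $s\uparrow\sigma$ and $\rho\uparrow1$. ∎

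We can now describe the SAA at level $\alpha$. With $\inf\emptyset:=+\infty$, define

$$\vartheta_A:=\inf\{f(x):x\in X,\ p(x)<\alpha\},$$

$$\vartheta_B:=\inf\{t\ge\vartheta^*:\pi_\mu\le\alpha\text{ a.e. for some probability measure }\mu\text{ on }X_t\}.$$

**Theorem 2** *Suppose that (R) holds and $\gamma_N=\alpha$.*

*(i) Consistency in probability, consistency w.p.1 and exponential consistency are equivalent. They hold if and only if (A) or (B) holds.*

*(ii) W.p.1,*

$$\liminf_{N\to\infty}\hat\vartheta_N=\vartheta^*,\qquad\limsup_{N\to\infty}\hat\vartheta_N=\min\{\vartheta_A,\vartheta_B\}.$$

*(iii) If $t\ge\vartheta^*$ and $m(X_t)=\alpha$, then*

$$\lim_{N\to\infty}\mathsf{Prob}\{\hat\vartheta_N>t\}=\mathsf{Prob}\{W_t>0\}.$$

*This limit is positive if and only if $\sigma(X_t)>0$.*

**Proof.** (i) If (A) fails, then $m(X_t)=\alpha$ for some $t>\vartheta^*$. For this $t$ the ratio in (3.1) equals $b_N/\sqrt N$, which is bounded by Proposition 5. So (3.1) fails, and Theorem 1 gives the assertion.

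(ii) A fixed point of $S$ is feasible for (1.2) infinitely often w.p.1, by the law of large numbers or the LIL. Together with Proposition 1, this identifies the lower limit.

If $t>\vartheta_A$, then $\hat\vartheta_N\le t$ for all large $N$ w.p.1, by the law of large numbers. If $t>\vartheta_B$, the same follows from (2.5). If $\vartheta^*\le t<\min\{\vartheta_A,\vartheta_B\}$, then $m(X_t)=\alpha$ and $\sigma(X_t)>0$. By (3.5) and (2.1), $\hat\vartheta_N>t$ infinitely often w.p.1. Taking rational values of $t$ identifies the upper limit.

(iii) By (2.1), $\{\hat\vartheta_N>t\}=\{U_N>0\}$. If $\sigma(X_t)>0$, apply Propositions 5 and 6. If $\sigma(X_t)=0$, then (2.5) gives $U_N\le0$ w.p.1. Hence $W_t\le0$ w.p.1, and both sides vanish. ∎

Part (iii) covers all nontrivial values of $t$. Indeed, $\mathsf{Prob}\{\hat\vartheta_N>t\}$ tends to one if $t<\vartheta^*$ and to zero if $m(X_t)<\alpha$.

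### 3.3 Choice of the significance level

If (A) holds, the sufficiency argument in Theorem 1 applies to every sequence $\gamma_N\to\alpha$. If (A) fails, the required increase of the level is governed by the number $\sigma^*$ of Proposition 2.

**Theorem 3** *Suppose that (A) fails.*

*(i) Let $\gamma_N=\alpha+c\sqrt{2\log\log N/N}$ for $N\ge3$, with $c\ge0$. If $c>\sigma^*$, the SAA is consistent w.p.1. If $c<\sigma^*$ and (R) holds, then $\limsup\hat\vartheta_N>\vartheta^*$ w.p.1.*

*(ii) Suppose that (R) holds, (B) fails and $\gamma_N\to\alpha$. Then the SAA is consistent in probability if and only if $\sqrt N(\gamma_N-\alpha)\to+\infty$.*

**Proof.** (i) Let $c>\sigma^*$, and take a measure $\mu$ on $S$ attaining $\sigma^*$. By (2.5) and the LIL, $\hat\vartheta_N\le\vartheta^*$ for all large $N$ w.p.1, so Proposition 1 applies. If $c<\sigma^*$, Proposition 2(iii) gives $t>\vartheta^*$ with $m(X_t)=\alpha$ and $\sigma(X_t)>c$. By (3.5), $\hat\vartheta_N>t$ infinitely often w.p.1.

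(ii) If $\sqrt N(\gamma_N-\alpha)\to+\infty$, Chebyshev's inequality shows that a fixed point of $S$ is feasible for (1.2) with probability tending to one. Proposition 1 then gives consistency.

Conversely, choose $t>\vartheta^*$ with $m(X_t)=\alpha$ and $\sigma(X_t)>0$. Then

$$\mathsf{Prob}\{\hat\vartheta_N>t\}=\mathsf{Prob}\{U_N>\sqrt N(\gamma_N-\alpha)\}.$$

The limit $W_t$ of $U_N$ is unbounded above. So this probability can tend to zero only if $\sqrt N(\gamma_N-\alpha)\to+\infty$. ∎

We always have $\sigma^*\le\sqrt{\alpha(1-\alpha)}$, with equality if $S$ is a singleton. Hence any $c>\sqrt{\alpha(1-\alpha)}$ gives consistency w.p.1 for every problem that satisfies the standing assumptions. The critical constant of a particular problem can be smaller. For instance, $\sigma^*=\sqrt{\alpha(1-\alpha)/k}$ if $S$ consists of $k$ points with independent violation events.

## 4 Convex problems and portfolio selection

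### 4.1 Small significance levels

For convex data and small $\alpha$, condition (B) can hold only when (A) does. The proof follows Rado's centerpoint argument [15].

**Theorem 4** *Suppose that (R2) holds, the affine hull of $S$ has dimension $d$, and $\alpha<1/(d+1)$. If (A) fails, then*

$$\sigma^*\ge\Big(\frac1{d+1}-\alpha\Big)\sqrt{\frac{\alpha}{1-\alpha}}>0. \tag{4.1}$$

*Consequently, for $\gamma_N=\alpha$, condition (A) is necessary and sufficient for each of the three forms of consistency.*

**Proof.** Suppose that (A) fails, and let $\mu$ be a measure on $S$ attaining $\sigma^*$. Put $\Xi_1:=\{\xi:\pi_\mu(\xi)<1/(d+1)\}$. For $\xi\in\Xi_1$, the compact convex set

$$\{x\in\operatorname{conv}S:G(x,\xi)\le0\}$$

has $\mu$-measure greater than $d/(d+1)$. Any $d+1$ of these sets therefore intersect. By Helly's theorem, all of them contain a common point $y$.

By convexity, $y\in X_{\vartheta^*}$. Since (A) fails, $p(y)\ge\alpha$. Put $a:=1/(d+1)-\alpha$. The variable $\pi_\mu$ has mean $\alpha$ and standard deviation $\sigma^*$, so the one-sided Chebyshev inequality gives

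$$\alpha\le p(y)\le P(\Xi\setminus\Xi_1)=P\{\pi_\mu-\alpha\ge a\}\le\frac{(\sigma^*)^2}{(\sigma^*)^2+a^2}.$$

This is (4.1). By Proposition 2(iii), condition (B) fails, and Theorem 2 completes the proof. ∎

Since $d\le n$, the conclusion holds for every problem satisfying (R2) with $\alpha<1/(n+1)$.

### 4.2 A chance constrained portfolio problem

Consider the model of [13],

$$\operatorname*{Max}_{x\in X}\ \bar r^Tx\quad\text{s.t.}\quad\mathsf{Prob}\{r^Tx\ge r_0\}\ge1-\alpha. \tag{4.2}$$

Here $X$ is the unit simplex in $\mathbb R^n$, the return vector $r$ has mean $\bar r$, and $r_0$ is a target return. Condition (R2) holds with $f(x)=-\bar r^Tx$ and $G(x,r)=r_0-r^Tx$.

Suppose that (4.2) is feasible and the mean returns are not all equal. Then $S$ lies in a hyperplane section of the simplex, so $d\le n-2$. By Theorem 4, condition (A) is necessary and sufficient for consistency at level $\alpha$ whenever $\alpha<1/(n-1)$, whatever the distribution of the returns. This includes the values $n=10$ and $\alpha=0.10$ used in the experiments of [13].

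With equal means, the borderline case of Theorem 4 can occur, even when the returns have a density.

**Example 2** Let $n\ge2$, $r_0=1$ and $\alpha=1/n$. One asset, chosen uniformly at random, defaults. Given this choice, the returns are independent. The return of the defaulting asset is uniform on $(0,1/2)$, and the others are uniform on $(1,1+1/(2n))$. All mean returns are equal, so every feasible portfolio is optimal.

Each $x\in X$ has a coordinate $x_i\ge1/n$. If asset $i$ defaults, then

$$r^Tx-1\le-\frac{x_i}{2}+\frac{1-x_i}{2n}<0.$$

Thus $p(x)\ge\alpha$ on $X$, and (A) fails.

On the other hand, in every scenario exactly one vertex of the simplex misses the target. So all vertices lie in $S$, and the uniform measure on them satisfies (B). By Theorem 1, the SAA at level $\alpha$ is exponentially consistent. Here $d=n-1$ and $\alpha=1/(d+1)$, so the bound in Theorem 4 cannot be improved for any $d\ge1$.

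## 5 Conclusions

Under the compactness and continuity assumptions of [13], the SAA at the true significance level is exponentially consistent exactly when (A) or (B) holds. For convex data and for VC classes, these two conditions also decide consistency in probability and w.p.1. If both fail in those classes, the optimal value oscillates between $\vartheta^*$ and $\min\{\vartheta_A,\vartheta_B\}$, and $\sigma^*$ is the critical constant for an iterated logarithm correction of the level. For convex data with $\alpha<1/(d+1)$, the sufficient condition of [13] is also necessary.

Two questions remain open. Without (R), we have characterized exponential consistency and consistency in probability, but not consistency w.p.1. Theorem 3(i) also does not decide the case $c=\sigma^*>0$. A further direction is the treatment of several separate chance constraints, for which the averaging inequality (2.5) no longer produces a single point that is feasible for all of them.
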